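# Graph Approximation on an Optimal Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an unknown similarity matrix must be read in order to approximate its Laplacian spectrally. For every fixed small accuracy, we determine this number up to a constant factor, separately for each connected graph. It is an explicit sum of effective resistances over all pairs of vertices, each with its own logarithmic weight. A single adaptive algorithm attains it with no prior information. No algorithm does better, even if it is told the Laplacian in advance to within a factor of two. The analysis uses a new matrix sampling bound, in which a Kraft-type inequality replaces the logarithm of the dimension.

## 1 Introduction

Spectral clustering and Laplacian embeddings start from a matrix of pairwise similarities. When each similarity requires an experiment or a human judgment, the main cost of these methods is the number of entries that are read. How small can this number be, and which feature of the data determines it?

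Shamir and Tishby [2] and Wauthier, Jojic and Jordan [3] studied the problem for two clusters. Fetaya, Shamir and Ullman [1] posed it for general graph approximation. They proved that $O(n^2\log^2 n/(\epsilon^2\lambda^2 d_{\min}))$ uniform queries suffice, where $\lambda$ is the normalized spectral gap and $d_{\min}$ is the least degree. They also proved that uniform sampling needs $\Omega(n^2/c)$ queries on an unweighted graph with minimum cut $c$. Their examples show that adaptivity helps on some graphs and not on others, but their adaptive guarantees do not improve on the uniform ones.

The resistance sampling theorem of Spielman and Srivastava [4] gives the better uniform bound $O(n^2R_{\max}\log n/\epsilon^2)$, where $R_{\max}$ is the largest effective resistance. Lee [5] proved worst-case bounds for approximation with additive error from neighbor queries. He, Drineas and Khanna [6] analyzed uniform edge sampling on clusterable graphs. We know of no earlier characterization of the adaptive cost of every graph, even up to logarithmic factors.

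We give such a characterization with no logarithmic loss. We define an explicit quantity $B(G)$, which lies between the truncated Kirchhoff index of $G$ and $O(\log n)$ times that index. One algorithm approximates every connected $G$ with $O(B(G)/\epsilon^2)$ queries. Conversely, for every $G$, approximating the graphs within a factor of two of $G$ takes $\Omega(B(G))$ queries. The result is sharp in the graph for each fixed small $\epsilon$. We do not determine the dependence on $\epsilon$ for individual graphs, and we do not optimize constants or running time.

Our algorithm uses three known ideas:

- Wilson's algorithm for random spanning trees [7].
- The observation of Dereziński, Warmuth and Hsu [8], and of Dereziński, Liang and Mahoney [9], that adding a determinantal sample to an independent one controls the expected inverse.
- Approximation of a matrix along a chain of regularizations, due to Li, Miller and Peng [10] and used by Kapralov et al. [11].

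Used in the standard way, such a chain loses one logarithm to oversampling and another to its length. Most of the upper bound proof is devoted to avoiding these losses.

## 2 A Tight Graph Approximation Guarantee

The unknown graph $G$ has $n\ge2$ vertices and a weight $w_e\in[0,1]$ on each pair $e=\{i,j\}$. A query reveals one weight. Answers are stored, so only distinct queries count. Outside Section 3, $G$ is connected.

Sums over $e$ or $f$ run over **all pairs**, including those of weight zero. We write $b_e=\mathbf 1_i-\mathbf 1_j$ and $d_i=\sum_jw_{ij}$. The Laplacian is $L=L_G=\sum_ew_eb_eb_e^T$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and pseudoinverse $L^+$. The letter $C$ denotes an absolute constant that may change from line to line.

**Definition 2.1.** A graph with Laplacian $\tilde L$ is an *$\epsilon$-approximation* of $G$ if $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$.

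The effective resistance of a pair is
$$R_e=b_e^TL^+b_e=\max_x\frac{(b_e^Tx)^2}{x^TLx}.$$
It is a metric on the vertices [12]. It satisfies $R_{ij}\ge1/d_i$, and $R_{ij}\ge2/n$ because $L\preceq nI$.

**Definition 2.2.** Let $\rho_e=\min\{1,R_e\}$. The *truncated Kirchhoff index* is $K=\sum_e\rho_e$. Put
$$c_e=\frac1K\sum_f\rho_f\,\frac{(b_e^TL^+b_f)^2}{R_eR_f},\qquad \ell_e=1+\ln\frac1{c_e}.$$
The *budget* of $G$ is
$$B=B(G)=\sum_e\min\{1,R_e\ell_e\}.$$

The number $c_e$ is the mean squared cosine between the electrical flow of $e$ and that of a pair $f$ drawn with probability $\rho_f/K$. Pairs that cross one dominant bottleneck have $\ell_e=O(1)$, while pairs in a complete graph have $\ell_e\approx\ln n$. If all resistances are at most one, then $K=n\operatorname{tr}L^+$ and $c_e=\|L^+b_e\|^2/(R_e\operatorname{tr}L^+)$.

**Theorem 2.1.** *There is an adaptive algorithm, given only $n$ and $\epsilon\in(0,1)$, with the following property. On every connected $G$, with probability at least $9/10$, it stops after at most $CB(G)/\epsilon^2$ queries and returns an $\epsilon$-approximation of $G$.*

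The algorithm appears in Section 4 and is analyzed in Appendix D.

An algorithm that always outputs $G$ is correct on $G$, so a lower bound must involve other inputs. We use only inputs that are spectrally close to $G$.

**Definition 2.3.** Let $\mathcal N(G)$ be the set of graphs $G'$ with weights in $[0,1]$ and $\frac12L_G\preceq L_{G'}\preceq L_G$. Let $Q_\epsilon(G)$ be the least $m$ such that some algorithm making at most $m$ queries returns an $\epsilon$-approximation of each input in $\mathcal N(G)$ with probability at least $2/3$. The algorithm may be randomized and adaptive, and may depend on $G$.

**Theorem 2.2.** *There is an absolute constant $\epsilon_0>0$ such that $Q_\epsilon(G)\ge B(G)/C$ for every connected $G$ and every $\epsilon\le\epsilon_0$.*

*Proof sketch.* We pack pairs that carry a constant fraction of $B$ into stars. Raising the weights on half of any star changes the Laplacian noticeably. We raise a few stars at random, with probabilities determined by the $\ell_e$. These stars are nearly orthogonal, so the result stays in $\mathcal N(G)$. An algorithm with few queries cannot decide which stars were raised. Appendix E has the full proof.

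The next lemma is proved in Appendix A.

**Lemma 2.3.** *For every connected $G$:*

1. $n-1\le K\le B\le(1+3\ln n)K$.
2. $B(G')\le8B(G)$ *for all* $G'\in\mathcal N(G)$.
3. $B\le7n\sum_{a=2}^n(\ln a)/\lambda_a$.
4. $B\ge(n\ln n)/C$.

By part 2, we can cut off the algorithm of Theorem 2.1 at a budget that works on all of $\mathcal N(G)$. This gives our main conclusion.

**Corollary 2.4.** *For every connected $G$ and $\epsilon\le\epsilon_0$,*
$$B(G)/C\ \le\ Q_\epsilon(G)\ \le\ CB(G)/\epsilon^2 .$$

The usual query bounds, stated in terms of degrees, cuts, eigenvalues or resistances, vary by only a constant factor on $\mathcal N(G)$. For fixed $\epsilon\le\epsilon_0$, no valid bound with this property beats Theorem 2.1 by more than a constant factor on any graph.

Two examples follow from Lemma 2.3.

- **A clique with one pendant vertex.** Here $\lambda_2=1$ and $\lambda_3\ge n-1$, so $B=\Theta(n\log n)$. Uniform sampling needs $\Omega(n^2)$ queries [1, Theorem 2.2].
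- **Two equal cliques joined by a matching of $c$ edges.** Crossing pairs have resistance $\Theta(1/c)$, while $\lambda_2=\Omega(c/n)$ and $\lambda_3\ge n/2$. Hence $B=\Theta(n^2/c+n\log n)$, with no logarithm on the bottleneck term.

## 3 Clusterable Graphs

Clusterable graphs have small cuts and may be disconnected. For clustering there is no need to resolve the smallest eigenvalues, and adding a known constant to all weights avoids that cost.

**Theorem 3.1.** *Let $G$ be any graph, let $\epsilon\le1/4$, and suppose we are given $\eta>0$ with $\lambda_k\le\eta\le\lambda_{k+1}/4$. Let $P$ be the span of the first $k$ eigenvectors of $L$. With probability $9/10$, using*
$$O\!\left(\frac n{\epsilon^2}\Big(\frac{k\ln k}{\eta}+\sum_{a>k}\frac{\ln a}{\lambda_a}\Big)\right)$$
*queries, one can find a $k$-dimensional space $\tilde P$ whose canonical angles with $P$ satisfy $\|\sin\Theta(P,\tilde P)\|\le4\epsilon\sqrt{\eta/\lambda_{k+1}}$.*

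*Proof.* Apply Theorem 2.1 to the weights $(w_e+\eta/n)/2$, and let $\tilde P$ be the span of the first $k$ eigenvectors of the output. Lemma 2.3(3) gives the query bound.

Work on $\mathbf 1^\perp$ and let $A=L+\eta I$. Twice the output is $A+A^{1/2}\Delta A^{1/2}$ with $\|\Delta\|\le\epsilon$. Let $\tilde V,\tilde\Lambda$ hold its lowest $k-1$ eigenvectors and eigenvalues. Then $\|\tilde\Lambda\|\le5\eta/2$ and $\|A^{1/2}\tilde V\|^2\le10\eta/3$.

Let $U,\Lambda$ hold the top $n-k$ eigenvectors and eigenvalues of $A$. These eigenvalues are at least $\lambda_{k+1}+\eta\ge5\eta$. The matrix $S=U^T\tilde V$ satisfies
$$S=\Lambda^{-1}S\tilde\Lambda-\Lambda^{-1/2}U^T\Delta A^{1/2}\tilde V.$$
Hence $\|S\|\le\|S\|/2+\epsilon\sqrt{10\eta/(3\lambda_{k+1})}$. Since $\|S\|=\|\sin\Theta(P,\tilde P)\|$, the claim follows. ∎

For comparison, take $k$ fixed, $\lambda_k=O(n^\beta)$ and $\lambda_{k+1}=\Omega(n^\alpha)$ with $0\le\beta<\alpha$. In this regime, [1, Theorem 3.1] reaches error $O(n^{\gamma-\alpha})$ with $\tilde O(n^{2-\gamma})$ queries. Theorem 3.1 needs $O((n^{2-\alpha}+n^{2+\beta-2\gamma})\log n)$, which is polynomially smaller whenever $\beta<\gamma<\alpha$.

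## 4 Adaptive Sampling and the TreeSample Algorithm

Standard resistance sampling oversamples every pair by $\log n$. The following theorem allows a different factor $h_e$ for each pair. It is proved in Appendix B.

**Theorem 4.1.** *Let $u_e$ be finitely many vectors and $h_e\ge1$ numbers with*
$$\sum_eu_eu_e^T\preceq I,\qquad\sum_e\|u_e\|^2\exp(-h_e)\le1 .$$
*Let $0<\theta\le1$. Let $\xi_e$ be independent Bernoulli variables with positive means $q_e\ge\min\{1,\|u_e\|^2h_e/\theta\}$. Then, for an absolute constant $C_1$,*
$$\mathbb E\Big\|\sum_e\Big(\frac{\xi_e}{q_e}-1\Big)u_eu_e^T\Big\|\le C_1\sqrt\theta .$$

Taking every $h_e$ to be the logarithm of the dimension recovers Rudelson's bound [13]. For a graph we have $\sum_ew_eR_ec_e=1$, so the choice $h_e=\ell_e$ is allowed. This explains the formula for $B$. The remaining difficulty is to learn suitable sampling rates within the same budget.

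### 4.1 A Cheap Sketch

Queries can simulate the continuous-time random walk with jump rates $w_{ij}$. While the walk is at $i$, each $j\ne i$ has a Poisson clock of rate one. When the clock of $j$ rings, we query $w_{ij}$ and jump to $j$ with probability $w_{ij}$.

Wilson's algorithm grows a tree from a root. It repeatedly walks from a new vertex until it hits the current tree, and then adds the loop-erased path. A **sketch** $(p,H)$ is generated as follows.

1. Choose a uniformly random root $z$, and run Wilson's algorithm three times.
2. Let $t_i$ be the total time spent at $i$ in the first two runs. Put $p_{ij}=t_i+t_j$.
3. Let $T$ be the third tree, and draw independent $N_e\sim\mathrm{Poisson}(p_e)$. Query the pairs with $N_e>0$. Let $H$ have weights $(N_e+\mathbf 1\{e\in T\})\,w_e/p_e$.

The graph $H$ is connected. Write $R^H_e$ for its resistances and $\hat K=\sum_e\min\{1,p_e\}$. A sketch need not approximate $G$, but it is controlled from both sides in expectation. The proof of the next lemma is in Appendix C.

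**Lemma 4.2.** *A sketch has these properties.*

1. *It uses at most $10K$ queries in expectation, and $\mathbb E\hat K\le4K$.*
2. $\mathbb E[1/p_e]\le2/R_e$ *and* $\mathbb E[1/\hat K]\le3/K$.
3. $\mathbb EL_H\preceq3L$ *and* $\mathbb E[L_H^+\mid p]\preceq L^+$.
4. *For every $y\perp\mathbf 1$,*
$$\mathbb E\Big[\sum_e\frac{w_e(b_e^TL_H^+y)^2}{(1+R^H_e/p_e)^2}\,\Big|\,p\Big]\le y^TL^+y .$$

### 4.2 TreeSample Algorithm

Give each pair an independent uniform label $U_e\in[0,1]$. For a vector $q$ of positive rates, define
$$L[q]=\sum_e\frac{\mathbf 1\{U_e\le q_e\}}{\min\{1,q_e\}}\,w_eb_eb_e^T .$$
Computing it requires querying only the pairs with $U_e\le q_e$. Let $\langle x\rangle$ be the least number $2^j\ge x$ with $j\in\mathbb Z$, and let $\ln_+=\max\{0,\ln\}$. Fix an absolute constant $\theta\le1$ such that $\delta:=8C_1\sqrt\theta\le10^{-5}$.

> **Algorithm 1: TreeSample**
>
> **Phase 1 (oversampling factors).** Draw independent sketches $(p,H)$ and $(p',H')$. With $\hat K$ taken from the first, set
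> $$\alpha_f=\min\{1,1/p_f\},\qquad\beta_e=\sum_f\alpha_f(b_e^TL_H^+b_f)^2,$$
> $$h_e=17+\ln_+\frac{p'_e\hat K(1+R^H_e/p_e)^2}{\beta_e}.$$
>
> **Phase 2 (resistances).** Draw a third independent sketch, with Laplacian $M$. Draw labels $U_e$ and keep them for the whole phase. Choose an integer $s$ with $2^sM\succeq nI-\mathbf 1\mathbf 1^T$, and set $\hat A_s=2^sM$. Until $2^sM\preceq\hat A_s/4$, decrease $s$ by one and set
> $$q_e=\big\langle8h_e\,b_e^T\hat A_{s+1}^+b_e/\theta\big\rangle,\qquad\hat A_s=2^sM+\frac1{20}\sum_{j=0}^{19}L[2^jq].$$
>
> **Phase 3 (output).** With fresh labels, return $L[q]$ for $q_e=4h_e\,b_e^T\hat A_s^+b_e/(\theta\epsilon^2)$.

Reusing the labels makes the cost of Phase 2 independent of the number of steps. It also makes the rates depend on the labels, which biases the estimates. The average over twenty scales limits this bias: changing a rate by a small factor changes only a few of the twenty terms.

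# Supplementary Material

## A Proof of Lemma 2.3

The following inequality is used in both the upper and the lower bound.

**Lemma A.1.** *Let $H$ be a connected graph with arbitrary nonnegative weights. Let $\alpha_f>0$ and $\beta_e=\sum_f\alpha_f(b_e^TL_H^+b_f)^2$. For every $X\succeq0$,*
$$\sum_e\frac{\alpha_e(b_e^TXb_e)^2}{\beta_e}\le(\operatorname{tr}L_HX)^2 .$$

*Proof.* Call the left side $S$. Put
$$u_e=L_H^{+/2}b_e,\quad Y=L_H^{1/2}XL_H^{1/2},\quad g_e=\frac{b_e^TXb_e}{\beta_e},\quad Z=\sum_e\alpha_eg_eu_eu_e^T.$$
Then $\operatorname{tr}YZ=S$. Since $g_eg_f\le(g_e^2+g_f^2)/2$, we have $\|Z\|_F^2\le\sum_e\alpha_eg_e^2\beta_e=S$. Hence $S\le\|Y\|_F\sqrt S\le(\operatorname{tr}Y)\sqrt S$. ∎

For $H=G$ and $\alpha_f=\rho_f/R_f$ we have $\beta_e=KR_ec_e$, so
$$\sum_{e:\,R_e\le1}\frac{(b_e^TXb_e)^2}{R_ec_e}\le K(\operatorname{tr}LX)^2 .\tag{1}$$
Define $X_G=K^{-1}\sum_f(\rho_f/R_f)L^+b_fb_f^TL^+$. Directly from the definitions,
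$$b_e^TX_Gb_e=R_ec_e,\qquad\sum_ew_eR_ec_e=\operatorname{tr}LX_G=1 .\tag{2}$$

**Part 1.** From $\rho_e\ge2/n$ we get $K\ge n-1$. Cauchy–Schwarz gives $c_e\le1$, and the term $f=e$ gives $c_e\ge\rho_e/K\ge n^{-3}$. Thus $1\le\ell_e\le1+3\ln n$.

**Parts 2 and 3.** Let $X\succeq0$ satisfy $\operatorname{tr}LX\le1$ and $x_e:=b_e^TXb_e>0$ for all $e$. Then $x_e\le R_e$. With $\zeta_e=x_e^2/(R_e^2c_e)$,
$$\ell_e=1+\ln\zeta_e+2\ln(R_e/x_e)\le\zeta_e+2\ln(R_e/x_e).$$
By (1), $\sum_{R_e\le1}R_e\zeta_e\le K$. At most $K$ pairs have $R_e>1$. Therefore
$$B\le2K+2\sum_e\min\{1,R_e\ln(R_e/x_e)\}.\tag{3}$$

For part 2, apply (3) to $G'$ with $X=X_G$. The resistances of $G'$ are at most $2R_e$, and $\ln(2/c_e)\le\ell_e$. So $B(G')\le4K+4B\le8B$.

For part 3, let $\phi_a$ be orthonormal eigenvectors of $L$ and take $X=\sum_{a\ge2}\phi_a\phi_a^T/(a^2\lambda_a)$. By Jensen's inequality,
$$R_e\ln\frac{R_e}{x_e}\le\sum_{a\ge2}\frac{(b_e^T\phi_a)^2}{\lambda_a}\,2\ln a .$$
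Substitute this in (3), and use $\sum_e(b_e^T\phi_a)^2=n$ and $K\le n\sum_{a\ge2}1/\lambda_a$.

**Part 4.** Since $B\ge1$, we may assume $n\ge64$. If half of the vertices have $d_i<\ln n$, then $K\ge n(n-1)/(4\ln n)$, which suffices.

Otherwise, give mass $w_{ij}/d_i\le w_{ij}R_{ij}$ to each ordered pair $(i,j)$ with $d_i\ge\ln n$. The total mass is at least $n/2$. By (2), pairs with $c_e>n^{-1/2}$ carry mass at most $2\sqrt n$. Each remaining pair has $\min\{1,R_e\ell_e\}\ge(\ln n)/(2d_i)$, which is at least its mass times $(\ln n)/2$. Hence $2B\ge(n/2-2\sqrt n)(\ln n)/2$. ∎

## B Proof of Theorem 4.1

Let $g_e$ be independent standard Gaussians. The noncommutative Khintchine inequality [14] implies that for real matrices $A_e$ of a common shape and every integer $m\ge1$,
$$\mathbb E\Big\|\sum g_eA_e\Big\|\le C\sqrt m\,\max\Big\{\operatorname{tr}\big[\big(\textstyle\sum A_eA_e^T\big)^m\big],\ \operatorname{tr}\big[\big(\textstyle\sum A_e^TA_e\big)^m\big]\Big\}^{1/(2m)}.\tag{4}$$
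We apply it to blocks of doubly exponential size. Such blocks were used for matrices with independent entries in [15].

**Lemma B.1.** *Let $\theta>0$ and $h_e\ge1$. Suppose that $\sum y_ey_e^T\preceq I$, that $\sum\|y_e\|^2\exp(-h_e)\le1$, and that $\|y_e\|^2\le\theta/h_e$ for all $e$. Then $\mathbb E\|\sum g_ey_ey_e^T\|\le C\sqrt\theta$.*

*Proof.* For $k\ge0$ let
$$E_k=\{e:2^k\le h_e<2^{k+1}\},\qquad S_k=\sum_{e\in E_k}y_ey_e^T,\qquad N_k=\exp(2^{k+1}).$$
Then $\operatorname{tr}S_k\le N_k$. Let $F_k$ be the span, over all $j\le k$, of the eigenvectors of $S_j$ with eigenvalue above $N_j^{-2}$. These spaces are nested, and $\dim F_k\le2N_k^3$.

For $e\in E_k$ write $y_e=v_e+z_e$ with $v_e\in F_k$ and $z_e\perp F_k$. The matrix $\sum_{E_k}z_ez_e^T$ has norm at most $N_k^{-2}$ and trace at most $N_k$. Its Frobenius norm is therefore at most $\exp(-2^k)$. Summing over $k$,
$$\Big\|\sum_ez_ez_e^T\Big\|_F\le1,\qquad\text{and hence}\qquad\sum_ev_ev_e^T\preceq4I .$$
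We use the decomposition $y_ey_e^T=v_ev_e^T+v_ez_e^T+z_ey_e^T$.

*The terms containing $z_e$.* Let $Z=\sum g_ea_ez_e^T$, where either $a_e=v_e$ for all $e$ or $a_e=y_e$ for all $e$. Then $\mathbb EZZ^T=\sum\|z_e\|^2a_ea_e^T\preceq4\theta I$. Applying $\operatorname{Var}(g^TAg)\le2\|A\|_F^2$ to each entry gives
$$\mathbb E\|ZZ^T-\mathbb EZZ^T\|_F^2\le2\sum_{e,f}(z_e^Tz_f)^2\|a_e\|^2\|a_f\|^2\le2\theta^2 .$$
So $\mathbb E\|Z\|^2\le6\theta$.

*The main term.* Let $P_k$ project onto $F_k\cap F_{k-1}^\perp$, with $F_{-1}=\{0\}$. Put $X_{kl}=\sum_eg_e(P_kv_e)(P_lv_e)^T$, and consider $k\le l$. Only indices in $\bigcup_{j\ge l}E_j$ contribute, and they have $\|v_e\|^2\le\theta2^{-l}$.

Both matrix sums on the right of (4) therefore have norm at most $\sigma_l^2:=4\theta2^{-l}$. They have equal traces, at most $\sigma_l^2\dim F_k$. Taking $m=2^k$ yields
$$\mathbb E\|X_{kl}\|\le C2^{k/2}\sigma_l\le C\sqrt\theta\,2^{-(l-k)/2}.$$
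Also, $\|X_{kl}\|$ is a $\sigma_l$-Lipschitz function of $g$. By the Gaussian Poincaré inequality, its standard deviation is at most $\sigma_l$.

The norm of $\sum g_ev_ev_e^T$ is at most the norm of the symmetric scalar matrix $(\|X_{kl}\|)_{k,l}$. The mean of this matrix has row sums at most $C\sqrt\theta$. Its deviation from the mean has expected norm at most $\sum_l(2l+1)\sigma_l\le C\sqrt\theta$. ∎

We now prove the theorem. Discard the terms with $q_e=1$, which vanish. Put $y_e=\xi_eu_e/\sqrt{q_e}$, so that $\|y_e\|^2\le\theta/h_e$. Let $\Delta$ be the expectation to be bounded. Gaussian symmetrization gives $\Delta\le C\,\mathbb E\|\sum g_ey_ey_e^T\|$.

Let $\Gamma=\|\sum y_ey_e^T\|+\sum\|y_e\|^2\exp(-h_e)$. Then $\mathbb E\Gamma\le2+\Delta$. Given $\xi$ with $\Gamma>0$, apply Lemma B.1 to the vectors $y_e/\sqrt\Gamma$ with parameter $\theta/\Gamma$. This gives
$$\Delta\le C\,\mathbb E\sqrt{\theta\Gamma}\le C\sqrt{\theta(2+\Delta)}.$$
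Since $\theta\le1$, it follows that $\Delta\le C_1\sqrt\theta$. ∎

## C Proof of Lemma 4.2

We use two facts about Wilson's algorithm [7, 12].

- For every root, it outputs a tree $T$ with probability proportional to $\prod_{e\in T}w_e$. Consequently $\Pr(e\in T)=w_eR_e$, and the third tree is independent of $(z,p)$.
- In its cycle-popping representation, the number of departures from each vertex does not depend on the order in which walks are started.

To find the law of the time spent at $i\ne z$ in one run, we may therefore start at $i$. The number of departures from $i$ is then geometric with mean $d_iR_{iz}$. The holding times are independent exponentials of mean $1/d_i$. So the time is exponential with mean $R_{iz}$.

**Part 1.** The expected number of rings of the clock from $i$ to $j$ equals the expected time spent at $i$. Given $z$, one run thus queries $\{i,j\}$ with probability at most $\rho_{iz}+\rho_{jz}$, where $\rho_{zz}=0$. Likewise $\mathbb E[\min\{1,p_{ij}\}\mid z]\le2(\rho_{iz}+\rho_{jz})$. Moreover,
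$$\mathbb E_z\sum_{i<j}(\rho_{iz}+\rho_{jz})=(n-1)\frac{2K}n\le2K .$$
So the three runs cost at most $6K$ in expectation, and the Poisson step costs at most $\mathbb E\hat K\le4K$.

**Part 2.** Given $z\ne i$, the variable $t_i$ is a sum of two independent exponentials, and $\mathbb E[1/t_i\mid z]=1/R_{iz}$. The first claim follows because $\max\{R_{iz},R_{jz}\}\ge R_{ij}/2$. For the second, Cauchy–Schwarz gives
$$\frac{K^2}{\hat K}\le\sum_e\frac{\rho_e^2}{\min\{1,p_e\}}.$$
The right side has mean at most $\sum_e\rho_e^2(1+2/R_e)\le3K$.

**Part 3.** We have $\mathbb EL_H=L+\sum_ew_e^2R_e\,\mathbb E[1/p_e]\,b_eb_e^T\preceq3L$.

For the inverse we follow the argument of [8, 9]. Condition on $p$ and delete the coordinate of one fixed vertex. Let $\Lambda(N)$ be the resulting reduced form of $\sum_eN_e(w_e/p_e)b_eb_e^T$. Then $\Lambda(p)$ is the reduced form of $L$.

By the matrix-tree theorem, $\det\Lambda(N)=\sum_T\prod_{e\in T}N_ew_e/p_e$. Together with the Poisson identity
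$$\mathbb E[N_eF(N)]=p_e\,\mathbb EF(N+\mathbf 1_e),\tag{5}$$
this gives, for every $F\ge0$,
$$\mathbb E[\det\Lambda(N)\,F(N)]=\det\Lambda(p)\;\mathbb EF(N+\mathbf 1_T).$$

Take $F(N)=y^T\Lambda(N)^{-1}y$, with $F=0$ when the matrix is singular. The adjugate of $\Lambda(N)$ is positive semidefinite, and it is affine in each $N_e$ separately. The left side is therefore at most
$$\mathbb E\,y^T\operatorname{adj}(\Lambda(N))\,y=y^T\operatorname{adj}(\Lambda(p))\,y.$$
Dividing by $\det\Lambda(p)$ gives $\mathbb E\Lambda(N+\mathbf 1_T)^{-1}\preceq\Lambda(p)^{-1}$, which is the claim.

**Part 4.** For every outcome, $\sum_eN_e(w_e/p_e)(b_e^TL_H^+y)^2\le y^TL_H^+y$. By the Sherman–Morrison formula, increasing $N_e$ by one divides $b_e^TL_H^+y$ by $1+w_eR^H_e/p_e$. Apply (5) on the left and part 3 on the right, and use $w_e\le1$. ∎

## D Proof of Theorem 2.1

### Phase 1

**Lemma D.1.** *With probability at least $0.99$,*
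$$\sum_ew_eR_e\exp(-h_e)\le1\qquad\text{and}\qquad\sum_e\min\{1,R_eh_e\}\le CB .\tag{6}$$

*Proof.* The first sum is at most $\exp(-17)\Psi/\hat K$, where
$$\Psi=\sum_e\frac{R_e}{p'_e}\cdot\frac{w_e\beta_e}{(1+R^H_e/p_e)^2}.$$
The two sketches are independent. Parts 2 and 4 of Lemma 4.2, with $y=b_f$, give
$$\mathbb E\Psi\le2\,\mathbb E\sum_f\alpha_fR_f\le2\sum_f\min\{R_f,2\}\le4K.$$
With probability at least $0.998$, both $\Psi\le4000K$ and $1/\hat K\le3000/K$. Since $\exp(17)>1.2\cdot10^7$, the first inequality follows.

For the second, let $\zeta_e=\hat K\alpha_ec_e^2R_e/\beta_e$. By Lemma A.1 and (2),
$$\sum_eR_e\zeta_e\le\hat K(\operatorname{tr}L_HX_G)^2.$$
The argument of $\ln_+$ in the definition of $h_e$ factors as
$$\frac{p'_e}{R_e}\cdot\Big(1+\frac{R^H_e}{p_e}\Big)^2\cdot\zeta_e\cdot\frac1{\alpha_e}\cdot\frac1{c_e^2}.$$
Hence $h_e\le17+p'_e/R_e+2R^H_e/p_e+\zeta_e+\ln_+p_e+2\ell_e$.

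The function $\min\{1,\cdot\}$ is subadditive, and $\ln_+p_e$ vanishes for all but at most $\hat K$ pairs. Thus
$$\sum_e\min\{1,R_eh_e\}\le17K+\sum_e\min\{1,p'_e\}+2\sum_e\min\Big\{1,\frac{R_eR^H_e}{p_e}\Big\}+\hat K(\operatorname{tr}L_HX_G)^2+\hat K+2B .$$
By Lemma 4.2, $\mathbb E[R_eR^H_e/p_e]\le2R_e$. So the two sums on the right, and $\hat K$, each have mean at most $4K$. Also $\mathbb E\operatorname{tr}L_HX_G\le3$. Four applications of Markov's inequality, each with failure probability $0.001$, finish the proof. ∎

From now on we fix $h$ satisfying (6).

### Phase 2

For $s\in\mathbb Z$, let $A_s=L+2^sM$ and $R^s_e=b_e^TA_s^+b_e\le R_e$. Call $e$ *settled at $s$* if $R^s_e\ge R_e/2$. The set of settled pairs grows as $s$ decreases.

Let $r^s_e=R_e$ for settled pairs and $r^s_e=R^s_e$ for the others. Then $R^s_e\le r^s_e\le\min\{2R^s_e,R_e\}$. Define *reference rates*
$$q^s_e=\langle r^s_eh_e/\theta\rangle.$$
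Unlike the rates used by the algorithm, these do not depend on the labels.

**Lemma D.2.** *With probability at least $0.99$, for all $s\in\mathbb Z$ and $0\le j\le23$,*
$$-\tfrac14A_s\preceq L[2^jq^s]-L\preceq\tfrac14A_s .\tag{7}$$

*Proof.* Condition on $M$ and fix $j$. We split the error between settled and unsettled pairs.

*Settled pairs.* A settled pair has rate $2^j\langle R_eh_e/\theta\rangle$, which does not depend on $s$. By (6), Theorem 4.1 applies to all pairs at these rates, with $u_e=\sqrt{w_e}L^{+/2}b_e$.

Order the pairs so that each settled set is an initial segment. The norms of the partial error sums form a submartingale. By Doob's inequality, they are all at most $1/8$, except with probability $\delta=8C_1\sqrt\theta$. In that case the settled error lies between $-A_s/8$ and $A_s/8$ for every $s$.

*Unsettled pairs.* Fix $s$ and use $u_e=\sqrt{w_e}A_s^{+/2}b_e$. Put
$$\mu_s=\sum_{e\text{ unsettled at }s}w_eR^s_e\exp(-h_e)\le1 .$$
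Let $\pi$ be the probability that the normalized unsettled error has norm above $1/8$. If $\mu_s=0$ then $\pi=0$. Otherwise, place $m=\lfloor1/\mu_s\rfloor$ independent copies of this system in orthogonal spaces. Theorem 4.1 applies to their union, so $1-(1-\pi)^m\le\delta$. Hence $\pi\le2\delta/m\le4\delta\mu_s$.

It remains to average over $M$, using Lemma 4.2(3). For $s\ge0$, we have $A_s\succeq2^sM$, so $\mathbb ER^s_e\le2^{-s}R_e$ and $\mathbb E\mu_s\le2^{-s}$.

For $s<0$, the inequality $A_s^+\succeq L^+-2^sL^+ML^+$ gives $\mathbb E(R_e-R^s_e)\le3\cdot2^sR_e$. So $e$ is unsettled with probability at most $6\cdot2^s$. Since an unsettled pair has $R_e^s<R_e/2$, we get $\mathbb E\mu_s\le3\cdot2^s$.

Therefore $\sum_s\mathbb E\mu_s\le5$. The total failure probability is at most $24(\delta+20\delta)<0.01$. ∎

Assume (7). We show by downward induction that
$$\tfrac12A_s\preceq\hat A_s\preceq2A_s .\tag{8}$$
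This holds initially because $L\preceq nI-\mathbf 1\mathbf 1^T\preceq2^sM$.

If (8) holds at $s+1$, then $\frac12A_s\preceq\hat A_{s+1}\preceq4A_s$. It follows that
$$r^s_e\le8\,b_e^T\hat A_{s+1}^+b_e\le16r^s_e .$$
So the algorithm's rate is $q_e=2^{j_e}q^s_e$ for some $j_e\in\{0,\dots,4\}$. However $j_e$ depends on the labels, the window $\{j_e,\dots,j_e+19\}$ contains $\{4,\dots,19\}$ and is contained in $\{0,\dots,23\}$. Comparing the coefficients of each $b_eb_e^T$,
$$\sum_{j=4}^{19}L[2^jq^s]\preceq\sum_{j=0}^{19}L[2^jq]\preceq\sum_{j=0}^{23}L[2^jq^s].$$
By (7), $\frac{16}{20}\cdot\frac34A_s\preceq\hat A_s\preceq\frac{24}{20}\cdot\frac54A_s$. This proves (8).

The loop stops no later than the first $s$ with $2^sM\preceq L/8$. When it stops, $2^sM\preceq A_s/2$, so $A_s\preceq2L$ and
$$\tfrac12L\preceq\hat A_s\preceq4L .\tag{9}$$
Under (7), every pair queried in the loop satisfies $U_e\le2^{24}R_eh_e/\theta$. By (6), the expected number of pairs with this property is at most $CB$.

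### Phase 3

By (9), the final rates lie between $R_eh_e/(\theta\epsilon^2)$ and eight times that value. By (6), they cost at most $CB/\epsilon^2$ queries in expectation. Apply Theorem 4.1 with $u_e=\sqrt{w_e}L^{+/2}b_e$ and parameter $\theta\epsilon^2$. The output is an $\epsilon$-approximation except with probability $C_1\sqrt\theta<0.01$.

The three sketches cost at most $30K\le30B$ queries in expectation. Apply Markov's inequality, with failure probability $0.01$ each, to the costs of the sketches, the loop and Phase 3. The total failure probability is at most $0.06$. ∎

## E Proof of Theorem 2.2

Let $\kappa>0$ be a sufficiently small absolute constant, and let $\epsilon\le\epsilon_0=\kappa/40$. Since $(1+\epsilon)/(1-\epsilon)<1+\kappa/16$, two Laplacians $L',L''$ have no common $\epsilon$-approximation if
$$x^TL''x\ge(1+\kappa/16)\,x^TL'x>0\quad\text{for some }x.\tag{10}$$
Both $G$ and $G/2$ lie in $\mathcal N(G)$, so at least one query is needed. Since $B\le n^2$, we may assume that $n$ exceeds any fixed constant. Fix an algorithm as in Definition 2.3 that makes at most $m$ queries.

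### Step 1: Pairs of large resistance

Suppose $R_e\ge\kappa$. Add weight $\frac12\min\{1,1/R_e\}$ to the pair $e$ in $G/2$. The resulting graph lies in $\mathcal N(G)$. Together with $G/2$, it satisfies (10) for $x=L^+b_e$. The two output distributions must therefore differ by at least $1/3$ in total variation. So, on input $G/2$, the algorithm queries $e$ with probability at least $1/3$.

If there are at least $B/4$ such pairs, then $m\ge B/12$ and we are done. We may therefore assume that the *light* pairs, those with $R_e<\kappa$, contribute at least $3B/4$ to $B$.

### Step 2: Stars

Fix a vertex $z$ with $\sum_i\rho_{iz}\le2K/n$. Call a light pair $\{i,j\}$ *local* if $R_{ij}\le4(1/d_i+1/d_j)$, and *nonlocal* otherwise. Each light pair gets an *owner*, with ties broken arbitrarily:

- A local pair is owned by its endpoint of smaller degree.
- A nonlocal pair is owned by its endpoint of larger resistance to $z$.

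A *class* consists of the light pairs that have the same type, the same owner $i$, and the same powers of two $r,\tau$ with
$$r\le R_e<2r,\qquad\tau\le\ell_e<2\tau .$$

**Lemma E.1.** *For each class there is a nonconstant vector $x$ such that $(b_e^Tx)^2\ge(r/8)\,x^TLx$ for all $e$ in the class.*

*Proof.* In a local class, $R_e\le8/d_i$, so $x=\mathbf 1_i$ works.

In a nonlocal class, let
$$\varphi(j)=(\mathbf 1_i-\mathbf 1_j)^TL^+(\mathbf 1_i-\mathbf 1_z)=\tfrac12(R_{ij}+R_{iz}-R_{jz}),\qquad x=\min\{\varphi,r/2\}.$$
Then $x(i)=0$. By the choice of owner, $x(j)=r/2$ for each $\{i,j\}$ in the class. Since $x$ is a nondecreasing $1$-Lipschitz function of $\varphi$,
$$x^TLx\le x^TL\varphi=x(z)-x(i)\le r/2 .$$
So $(b_e^Tx)^2=r^2/4\ge(r/2)\,x^TLx$. ∎

Split each class into *groups* of $2k$ pairs, where $k=\lceil\kappa/r\rceil\le2\kappa/r$. Fewer than $2k$ pairs of the class are left over, and their resistances sum to at most $8\kappa$.

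### Step 3: The leftover pairs

**Lemma E.2.** *The leftover pairs contribute at most $C\kappa^{3/4}B$ to $B$.*

*Proof.* Local pairs owned by $i$ have $1/d_i\le R_e\le8/d_i$, so they use at most four values of $r$. Each class leaves a contribution of at most $16\kappa\tau$. The possible values of $\tau$ sum to $O(\ln n)$. The local total is thus at most $C\kappa n\ln n$, which is at most $C\kappa B$ by Lemma 2.3(4).

For nonlocal pairs, put $y=K/n\ge1/2$. Let $m_\tau$ be the total resistance of the nonlocal leftovers at level $\tau$. We bound it in two ways.

First, a nonlocal class owned by $i$ has $1/n<r\le2\rho_{iz}$. So $i$ has $O(\ln(2+n\rho_{iz}))$ possible values of $r$. By concavity and the choice of $z$,
$$m_\tau\le C\kappa n\ln(2+2y).\tag{11}$$

Second, let $W$ be the weight matrix and $D$ the diagonal matrix of degrees. Let $(\nu_a,\psi_a)$ be orthonormal eigenpairs of $D^{-1/2}WD^{-1/2}$. Then
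$$R_e=\sum_{\nu_a<1}\frac{(\psi_a^TD^{-1/2}b_e)^2}{1-\nu_a}.$$
The terms with $\nu_a\le1/2$ sum to at most $2(1/d_i+1/d_j)$. Hence every nonlocal pair has $b_e^TXb_e\ge R_e/2$, where
$$X=\sum_{1/2<\nu_a<1}\frac{D^{-1/2}\psi_a\psi_a^TD^{-1/2}}{1-\nu_a}.$$
The trace of $LX$ is the number of terms in this sum. Therefore
$$\operatorname{tr}LX\le4\sum_a\nu_a^2=4\sum_{i,j}\frac{w_{ij}^2}{d_id_j}\le4\sum_{i,j}\frac{w_{ij}^2}{d_i^2}\le4\sum_i\min\Big\{1,\frac1{d_i}\Big\}\le\frac{8K}{n-1}.$$
By (1), the sum of $R_e/c_e$ over nonlocal pairs is at most $Cny^3$. At level $\tau$ we have $1/c_e\ge\exp(\tau-1)$, so
$$m_\tau\le Cny^3\exp(-\tau).\tag{12}$$

Multiply (11) to the power $3/4$ by (12) to the power $1/4$. Since $(y\ln(2+2y))^{3/4}\le Cy$, this gives $m_\tau\le C\kappa^{3/4}K\exp(-\tau/4)$. The nonlocal total is at most $\sum_\tau2\tau m_\tau\le C\kappa^{3/4}K$. ∎

For small $\kappa$, the groups therefore contribute at least $B/2$. A group $g$ with parameters $k_g,\tau_g$ contributes at most $2v_g$, where $v_g=\min\{k_g,8\kappa\tau_g\}$. Hence
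$$V:=\sum_gv_g\ge B/4 .$$

### Step 4: A random input

*Plant* each group $g$ independently with probability
$$\pi_g=\frac{\exp(\tau_g/4)}{20K}.$$
Since $\tau_g\le1+3\ln n$ and $K\ge n-1$, we have $\pi_g\le1/400$ for large $n$. In each planted group, *raise* a uniformly random subset of $k_g$ of its $2k_g$ pairs. Let $G'$ have weights
$$w'_e=\tfrac12\big(w_e+\mathbf 1\{e\text{ is raised}\}\big).$$

**Lemma E.3.** *$G'\in\mathcal N(G)$ with probability at least $0.99$.*

*Proof.* Let $u_e=L^{+/2}b_e$, and let $X_g$ be the sum of $u_eu_e^T$ over the raised pairs of $g$. It suffices to show $\|\sum_gX_g\|\le1$. This norm equals the norm of the block matrix $(X_g^{1/2}X_{g'}^{1/2})_{g,g'}$. Since $\|X_g\|\le4\kappa$,
$$\Big\|\sum_gX_g\Big\|\le4\kappa+\sqrt\Xi,\qquad\text{where }\ \Xi=\sum_{g\ne g'}\operatorname{tr}X_gX_{g'} .$$
Write $\pi_e=\pi_g$ for $e\in g$. From $c_e\le\exp(1-\tau_g)$ and $\tau_g\ge1$ we get $\pi_e^2c_e\le1/(200K^2)$. All grouped pairs are light, so they have $\rho_e=R_e$. Summing over these pairs and using $\pi_e\pi_f\le(\pi_e^2+\pi_f^2)/2$,
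$$\mathbb E\,\Xi\le\frac14\sum_{e,f}\pi_e\pi_f(u_e^Tu_f)^2\le\frac14\sum_e\pi_e^2KR_ec_e\le\frac1{800}.$$
Thus $\Xi\le1/4$ with probability at least $0.99$. ∎

Call a run *successful* if $G'\in\mathcal N(G)$ and the output is an $\epsilon$-approximation of $G'$. On inputs outside $\mathcal N(G)$ we stop the algorithm after $m$ queries. By Lemma E.3, the success probability is at least $0.66$. Fix the algorithm's random bits so that this remains true.

### Step 5: Few queries cannot succeed

We need a simple Sperner-type inequality.

**Lemma E.4.** *Let the random set $S$ contain each index $g$ independently with probability $\omega_g\le1/2$, and let $\mu=\sum_g\omega_g>0$. If no two sets in a family $\mathcal A$ differ in exactly one element, then $\Pr(S\in\mathcal A)\le\frac12+\mu^{-1/2}$.*

*Proof.* Let $Y=\sum_{g\notin S}\omega_g/(1-\omega_g)$. Both $Y$ and $|S|$ have mean $\mu$ and variance at most $\mu$. Moreover,
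$$\mathbb E[Y\mathbf 1\{S\in\mathcal A\}]=\sum_{A\in\mathcal A}\sum_{g\notin A}\Pr(S=A\cup\{g\})\le\mathbb E[|S|\,\mathbf 1\{S\notin\mathcal A\}].$$
Hence $\mu\Pr(S\in\mathcal A)-\sqrt\mu\le\mu\Pr(S\notin\mathcal A)+\sqrt\mu$. ∎

Suppose that $m\le B/32$. Call a group *unexplored* if the algorithm queries $j_g<v_g/2$ of its pairs and finds none raised.

Groups with $j_g\ge v_g/2$ have total $v$-weight at most $2m\le V/4$. By Markov's inequality, the planted groups have total $v$-weight at most $V/4$ with probability at least $0.99$. So, with probability at least $0.99$, the transcript of queries and answers satisfies
$$\sum_{g\text{ unexplored}}v_g\ge V/2\ge K/8 .\tag{13}$$

Condition on such a transcript. It constrains each group separately, so the groups remain independent. For an unexplored group we have $j_g<k_g/2$. If that group is planted, its queried pairs are all unraised with probability
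$$\prod_{t=0}^{j_g-1}\frac{k_g-t}{2k_g-t}\ge3^{-j_g}\ge\exp(-\tau_g/8),$$
where the last step uses $j_g<4\kappa\tau_g$ and the smallness of $\kappa$.

By Bayes' rule, the conditional probability $\omega_g$ that this group is planted satisfies
$$\pi_g\ \ge\ \omega_g\ \ge\ \frac{\exp(\tau_g/8)}{20K}\ \ge\ \frac{\tau_g}{160K}\ \ge\ \frac{v_g}{1280\,\kappa K}.$$
By (13), the sum of $\omega_g$ over unexplored groups is $\mu\ge1/(10240\kappa)$. This is at least $400$ for small $\kappa$.

Condition further on the state of all other groups, and on the subset that each unexplored group would raise if planted. The output is now fixed, and only the set $S$ of planted unexplored groups is random.

Suppose that $S$ and $S\cup\{g\}$, with $g\notin S$, both give graphs in $\mathcal N(G)$, with Laplacians $L'$ and $L''$. Let $x$ be the vector from Lemma E.1 for the class of $g$. Then
$$x^T(L''-L')x\ge\frac12\,k_g\,\frac r8\,x^TLx\ge\frac\kappa{16}\,x^TL'x>0 .$$
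By (10), the run cannot succeed on both inputs. Lemma E.4 now bounds the conditional success probability by $0.55$.

The overall success probability is thus at most $0.56$, which contradicts the lower bound $0.66$. Hence $m>B/32$. ∎
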